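\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Compressive sensing on spherical codes and the glass transition.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate the phase transition for recovering a measure with $k\gg n$ atoms, supported on a random code of $N=e^{Rn}$ points of the unit sphere of $\RR^n$, by $\ell_1$ minimization from its moments with respect to $m$ Kostlan-Shub-Smale polynomials of a fixed degree $d$. The measurement matrix has no restricted isometry property. We prove that the transition nevertheless occurs at the Donoho-Tanner value $m=(2+o(1))k\log N$ for every rate $R$ below an explicit number $R_c$, given by the critical temperature of a spherical spin glass. For large $d$, and $k$ a non-integer power of $n$, we prove that $R_c$ is exactly where this law ends. Above it strictly fewer moments suffice, and the transition stays within $(2+o_d(1))kn$ of $2R_ckn$ at all rates.
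\end{abstract}

\maketitle

\section{Introduction}

Let $S\subseteq \RR^n$ be the unit sphere and let $C=\{q_1,\dots,q_N\}\subseteq S$ be a spherical code. Suppose that a point measure $\mu=\sum_{i=1}^kc_i\delta_{q_i}$ is known only through its vector $b_\mu$ of moments with respect to polynomials $P_1,\dots,P_m$ of degree at most $d$. One can try to find $\mu$ by solving the linear program
\begin{equation}\label{LP}
\min\|y\|_1\ \text{ subject to }\ \Phi y=b_\mu,\qquad \Phi_{ij}:=P_i(q_j).
\end{equation}
We say that {\it recovery succeeds} if the coefficient vector of $\mu$ is the only minimizer.

Garc\'ia, Hern\'andez, Junca and Velasco~\cite{GHJV} proposed to take for the $P_i$ independent Kostlan-Shub-Smale polynomials, that is, centered Gaussian polynomials with covariance $\left(\frac{1+\langle x,y\rangle}{2}\right)^d$ on $S$. They showed that $O(k\log(N/k))$ moments suffice once $d$ is so large, in terms of $k$ and $C$, that the columns of $\Phi$ are nearly independent. They also observed sharp phase transitions in experiments, and asked for an explanation. For independent Gaussian columns the answer is the law of Donoho and Tanner~\cite{DT}, which for $\log k\ll\log N$ places the transition at $m\sim2k\log N$. A code of fixed angular resolution, however, has exponentially many points, and polynomials of fixed degree are far from independent on it. This raises two questions:

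\begin{enumerate}
\item Where is the phase transition of~\eqref{LP} when the degree is fixed and the code is exponentially large?
\item How large can the code be before its geometry changes the answer?
\end{enumerate}

Conic integral geometry~\cite{ALMT} shows that a transition exists, but leaves its location to be computed. The universality theorems of~\cite{BLM,OT} concern matrices with independent entries, and the exact theory for correlated Gaussian designs~\cite{CMW} needs a well-conditioned covariance and $N$ proportional to $m$. Here the covariance of a row of $\Phi$ has rank $O(n^d)$ and the restricted isometry constants tend to infinity. Results that dispense with the code, such as~\cite{PKP} for random features and~\cite{KP} for tensors, give sufficient conditions up to constant or logarithmic factors.

Throughout the article $d\geq3$ is fixed, the $q_i$ are independent uniform points of $S$, and the $c_i$ are arbitrary deterministic nonzero numbers. In particular $\mu$ may be a probability measure. We let $n\to\infty$ with
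\[\frac{\log N}{n}\to R,\qquad \frac{m}{kn}\to\beta^2,\qquad \frac kn\to\infty\qquad(0<R,\beta<\infty).\]
Let $D_\ell\sim n^\ell/\ell!$ be the dimension of the space of spherical harmonics of degree $\ell$, let $D:=D_0+\dots+D_d$, and assume that $\limsup m/D<1$. Expand $\left(\frac{1+r}2\right)^d=\sum_\ell w_\ell G_\ell(r)$ in Gegenbauer polynomials with $G_\ell(1)=1$, so that $w_\ell\to2^{-d}\binom d\ell$. Define $z>0$ and weights $\pi_3,\dots,\pi_d$ by
\begin{equation}\label{pi}
\pi_\ell:=\frac1m\,\frac{w_\ell D_\ell}{w_\ell+zD_\ell},\qquad\sum_{\ell=3}^d\pi_\ell=1.
\end{equation}
After passing to a subsequence we may set
\[\xi(r):=\lim_{n\to\infty}\sum_{\ell=3}^d\pi_\ell r^\ell,\qquad \beta_c(\xi)^2:=\inf_{0<r<1}\frac{-r-\log(1-r)}{\xi(r)},\qquad R_c:=\frac{\beta_c(\xi)^2}2.\]
For instance, if $n^{j-2}\ll k\ll n^{j-1}$ then $\xi(r)$ is proportional to $\sum_{\ell\geq j}\binom d\ell r^\ell$. The number $\beta_c(\xi)$ is the inverse critical temperature of the spherical spin glass with covariance $\xi$, see~\cite{Tal}. Our first result is the following.

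\begin{theorem*}[{\bf A}] Assume that $\beta<\beta_c(\xi)$. Then, with probability tending to one:
\begin{enumerate}
\item {\bf Success:} recovery succeeds if $\beta^2>2R$.
\item {\bf Failure:} recovery fails if $\beta^2<2R$.
\end{enumerate}
\end{theorem*}

Thus the transition is at $m=(2+o(1))k\log N$ whenever $R<R_c$. Since $\xi(r)\leq r^3$, we always have $R_c>0.72>\log 2$. Hence, whatever the degree, the Donoho-Tanner law holds for exponentially large random codes with up to $2^n$ points.

The same proof applies to the matrix $M$ of {\it all} monomial moments of degree at most $d$, whose behavior was also left open in~\cite{GHJV}.

\begin{theorem*}[{\bf B}] Let $d\geq5$, use $M$ in place of $\Phi$, and assume that $D/(kn)\to\beta^2$ with $0<\beta<\beta_c(r^d)$. With probability tending to one, recovery succeeds if $\beta^2>2R$ and fails if $\beta^2<2R$.
\end{theorem*}

The constant $\beta_c(r^d)$ is also the statistical threshold of tensor PCA~\cite{JLM}. Our last result answers question (2). It shows that the law breaks down exactly at the glass transition.

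\begin{theorem*}[{\bf C}] For every $\epsilon>0$ the following holds for all sufficiently large $d$. Suppose that $\log k/\log n$ converges to a non-integer in $(1,d-1)$, and let $R>R_c$. Then there is a number $\Theta$ with
\[\Theta<2R\qquad\text{and}\qquad\Theta\leq2R_c+2\left(1-e^{R_c-R}\right)+\epsilon\]
such that, with probability tending to one, recovery succeeds if $\beta^2>\Theta$ and fails if $\beta^2<2R_c$. Moreover $|2R_c-\log(\Delta\log\Delta)|\leq\epsilon$, where $\Delta:=\xi'(1)\in[d/2,d]$.
\end{theorem*}

So for large $d$ the transition is at $\min\{2k\log N,\ kn\log(d\log d)\}+O(kn)$ for every rate, with an absolute implied constant. We do not determine its exact position for $R>R_c$, and we do not treat $k=O(n)$.

The proofs revolve around one explicit random polynomial $u$, made of a Gaussian part and a peak at each atom of $\mu$. Its Gaussian counterpart is the spin glass with covariance $\xi$. In Sections~\ref{Sec:Interp} and~\ref{Sec:Success} we turn $u$ into a dual certificate. In Section~\ref{Sec:Failure} we use the Gibbs measure of $u$ to show that no certificate does better. In Section~\ref{Sec:Beyond} we improve $u$ at low temperature by cancelling part of its gradient at each atom.

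Several ingredients come from elsewhere. The replica-symmetric estimate on slices, and its use to truncate a second moment, follow Huang and Sellke~\cite[Section 3.1]{HS}. Replacing disorder by Gaussian disorder in a free energy is a standard device, see~\cite{CH}. The weights~\eqref{pi}, and the loss of one degree at each integer power of $n$, are familiar from kernel ridge regression~\cite{GMMM}.

\section{Preliminaries}

{\bf Notation.} We write $\sigma$ for the uniform probability measure on $S$, $\|f\|_p$ for the norms of $L^p(\sigma)$, and $x_E$ for the orthogonal projection of $x$ onto a subspace $E$. We put $\chi_i:={\rm sign}(c_i)$. The letter $c$ denotes small positive constants independent of $n$. ``Whp'' means with probability tending to one, $O_\PP$ denotes a bound in probability, and a quantity is {\it negligible} if it is $O(e^{-n^c})$. We pass to subsequences without comment.

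\subsection{Spherical harmonics}
Let $H_\ell$ be the space of harmonics of degree $\ell$, and let $f_\ell$ be the component of $f\in L^2(\sigma)$ in $H_\ell$. We use the following standard facts.
\begin{itemize}
\item The map $f\mapsto f_\ell$ has kernel $D_\ell G_\ell(\langle x,y\rangle)$. Moreover $G_\ell(r)=(1+o(1))r^\ell+\sum_{i\geq1}O(n^{-i})r^{\ell-2i}$ coefficientwise.
\item (Hypercontractivity~\cite{Bec}.) If $f\in H_\ell$ and $p\geq2$ then $\|f\|_p\leq(p-1)^{\ell/2}\|f\|_2$. Hence on polynomials of bounded degree all norms $\|\cdot\|_p$ with $1\le p<\infty$ are equivalent, uniformly in $n$.
\item A polynomial $f$ of degree $\le d$ is $d\|f\|_\infty$-Lipschitz along great circles. So $\|f\|_\infty$ is at most twice the maximum of $|f|$ on a fixed net of size $e^{O(n)}$. In particular a centered Gaussian polynomial of bounded variance has $\|f\|_\infty=O(\sqrt n)$ with probability $1-e^{-n}$.
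\end{itemize}
If $\ell\geq2$, $h\in H_\ell$ and $D_\ell\|h\|_2^2\leq1$, then $\|h\|_p\leq\min\{1,O(p/n)^{\ell/2}\}=O(p/n)$, so $\int e^{cn|h|}d\sigma\leq2$. Let $y\sim\sigma$ and let $X$ be a random variable with $X=O(|h(y)|)$. From $e^t\leq1+t+t^2e^{|t|}$ and Cauchy-Schwarz we get, for a smaller $c$,
\begin{equation}\label{mgf}
\EE\exp\left(\pm cn(X-\EE X)\right)\leq\exp\left(O(n^2/D_\ell)\right).
\end{equation}

Give $\cP:=H_0\oplus\dots\oplus H_d$ the Euclidean norm $\|p\|^2:=\sum_\ell\frac{D_\ell}{w_\ell}\|p_\ell\|_2^2$. A Kostlan-Shub-Smale polynomial is a standard Gaussian vector of $\cP$. Let $g$ be one, independent of $C$. Let $v:=\sum_{i\leq k}\chi_i\left(\frac{1+\langle q_i,\cdot\rangle}2\right)^d$, so that $\langle p,v\rangle=\sum_{i\le k}\chi_ip(q_i)$. For $\ell\geq1$ the variables $G_\ell(\langle q_i,q_j\rangle)$, $i<j$, are centered and uncorrelated with variance $1/D_\ell$. Hence whp
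\begin{equation}\label{norms}
\|g_\ell\|^2\sim D_\ell,\qquad\|v_\ell\|^2\sim kw_\ell,\qquad\langle g_\ell,v_\ell\rangle=O_\PP(\sqrt k)\qquad(1\leq\ell\leq d).
\end{equation}

\subsection{Dual certificates}
\begin{definition} A {\it certificate} is a polynomial $p\in\cP$ with $\chi_ip(q_i)=\max_C|p|$ for all $i\leq k$. It is {\it strict} if $|p(q_i)|<\max_C|p|$ for all $i>k$. The certificates form a polyhedral cone $\cN$.
\end{definition}

\begin{lemma}\label{conic} If whp there is a strict certificate $p$ with $\|g-p\|^2\leq(1-c)m$, then whp recovery succeeds. If whp ${\rm dist}(g,\cN)^2\geq(1+c)m$, then whp recovery fails.
\end{lemma}
\begin{proof} The first $k$ columns of $\Phi$ are almost surely independent. By strict complementarity in linear programming, recovery succeeds if and only if the uniformly random subspace $U:={\rm span}(P_1,\dots,P_m)$ contains a strict certificate.

Condition on $C$ and let $\delta:=\EE_g\,{\rm dist}(g,\cN)^2$. The distance has variance at most one, so either hypothesis gives the corresponding bound for $\delta$ whp, with $c/2$ in place of $c$. By~\cite[Theorem 7.1]{ALMT}, $U\cap\cN\neq0$ if $m\geq\delta+\lambda$, and $U\cap\cN=0$ if $m\leq\delta-\lambda$, each with probability at least $1-4e^{-\lambda^2/(8\delta+8\lambda)}$. This proves the second claim.

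For the first, let $0\neq p'\in U$ lie in the relative interior of a face $F$ of $\cN$. Almost surely this forces $U+{\rm span}\,F=\cP$. Write a strict certificate as $p=p''+f$ with $p''\in U$ and $f\in{\rm span}\,F$. Then $p'+\epsilon p''=(p'-\epsilon f)+\epsilon p$ is a strict certificate in $U$ for small $\epsilon>0$.
\end{proof}

\subsection{The Crisanti-Sommers bound}
Let $h$ be a centered Gaussian field on $S$ with covariance $\tilde\xi(\langle x,y\rangle)$, where $\tilde\xi$ is a polynomial with nonnegative coefficients. Let $b\geq0$, $0\leq a\leq1$ and $0\leq Q<1$. Evaluating the formula of Talagrand and Chen~\cite{Tal,Chen} (see~\cite[Theorem 1.1]{HS}) at a one-step order parameter shows that $\limsup\frac2n\EE\log\int e^{b\sqrt nh}d\sigma$ is at most
\begin{equation}\label{CS}
b^2\left[\tilde\xi(1)-\tilde\xi(Q)+a(\tilde\xi(Q)-\tilde\xi(0))\right]+\frac1a\log\frac{1-Q+aQ}{1-Q}+\log(1-Q).
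\end{equation}
At $a=0$ such expressions are defined by continuity.

We also use two standard facts about a Gaussian field $H$. The variable $\log\int e^H$ is subgaussian with variance proxy $\sup_x{\rm Var}\,H(x)$. Its mean changes by $o(n)$ if the covariance of $H$ changes by $o(n)$ uniformly.

For $0\le\rho\leq Q$ put $\Lambda:=1-Q+a(Q-\rho)$ and
\[\cF:=b^2\left[1-\xi(Q)+a(\xi(Q)-\xi(\rho))-\gamma\Lambda\right]+\frac1a\log\frac{\Lambda}{1-Q}+\log(1-Q).\]

\begin{lemma}\label{slices} Let $E\subseteq\RR^n$ have dimension $o(n)$. For $e\in E$ with $\rho:=|e|^2<1$, let $\sigma_e$ be the uniform probability measure on the slice $\{x\in S:x_E=e\}$. Let $h\in\cP$ be a centered Gaussian polynomial of bounded variance. Assume that, uniformly in $e$, its covariance on this slice is
\[\xi(\langle x,y\rangle)-\gamma\langle x,y\rangle+{\rm const}+o(1),\qquad0\leq\gamma=\gamma(e)\leq\xi'(\rho).\]
Fix $\epsilon>0$. With probability $1-e^{-cn}$, for all $e$ and all $0\le b\leq1/\epsilon$, $0\leq a\leq1$ and $\rho\leq Q\leq1-\epsilon$,
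\[\int e^{b\sqrt nh}d\sigma_e\leq(1-\rho)^{-n/2}e^{n(\cF+\epsilon)/2}.\]
Moreover $\int_{|x_E|^2\leq1-\epsilon}(1-|x_E|^2)^{-n/2}d\sigma\le e^{o(n)}$.
\end{lemma}
\begin{proof} A slice is a sphere of dimension $n-o(n)$. Apply~\eqref{CS} to $\tilde\xi(r)=\xi(\rho+(1-\rho)r)-\gamma(1-\rho)r$, with $\frac{Q-\rho}{1-\rho}$ in place of $Q$. Together with the two Gaussian facts this proves the bound for one $e$ and one triple $(b,a,Q)$, uniformly by compactness. With probability $1-e^{-n}$ the polynomial $h$ is $O(\sqrt n)$ and $O(\sqrt n)$-Lipschitz. So it suffices to take a union bound over a net of small fixed mesh for the points $(e,\gamma(e),b,a,Q)$, which has size $e^{o(n)}$. The last claim follows from the beta density of $|x_E|^2$.
\end{proof}

\section{Interpolation at random points}\label{Sec:Interp}

Our candidate certificates take the right values at the atoms only approximately. The next lemma repairs this at a small cost in the uniform norm, even when $k$ is of order $n^{d-1}$.

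\begin{lemma}\label{interp} Let $k=O(n^{d-1})$, and let $b_i\in[-1,1]$ be a function of $g,q_1,\dots,q_i$. Whp there is $\psi\in H_d$, determined by $g,q_1,\dots,q_k$, such that $\psi(q_i)=b_i$ for all $i\leq k$, $\|\psi\|_\infty=O(1)$ and $\|\psi\|^2=O(k\sqrt n)$.
\end{lemma}
\begin{proof} Use the norm $|f|^2:=D_d\|f\|_2^2$ on $H_d$. Evaluation at $y$ is then the inner product with the unit vector $\phi_y:=G_d(\langle y,\cdot\rangle)$. We construct a martingale $\psi_0=0,\psi_1,\dots,\psi_k$.

At step $i$ condition on $g,q_1,\dots,q_{i-1}$, write $b_i=B(q_i)$, and let $\Pi$ be the projection onto the span of $\phi_{q_1},\dots,\phi_{q_{i-1}}$. Call $y$ {\it good} if $|\Pi\phi_y|^2\leq\frac12$ and $|\psi_{i-1}(y)|\leq1$. Put $e_y:=(I-\Pi)\phi_y/|(I-\Pi)\phi_y|^2$ for good $y$, and $e_y:=0$ otherwise. By duality, $\left|\int F(y)e_y\,d\sigma(y)\right|\leq2\|F\|_2/\sqrt{D_d}$ for every function $F$. So the equation
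\[f=\int\left(B(y)-\psi_{i-1}(y)+f(y)\right)e_y\,d\sigma(y)\]
has a solution $f\in\ker\Pi$ with $|f|\leq1$, by contraction. Define
\[\psi_i:=\psi_{i-1}-f+\left(b_i-\psi_{i-1}(q_i)+f(q_i)\right)e_{q_i}.\]
The increment is bounded, has conditional mean zero, and vanishes at $q_1,\dots,q_{i-1}$. If $q_i$ is good then $\psi_i(q_i)=b_i$.

By Doob's inequality, whp $|\psi_i|^2\leq k\sqrt n$ for all $i$. While this holds, the nonnegative polynomials $\psi_{i-1}(y)^2$ and $|\Pi\phi_y|^2$ have mean $O(n^{-1/2})$. By hypercontractivity $q_i$ is then good with probability $1-O(n^{-d})$. Thus whp all the $q_i$ are good, and $\psi:=\psi_k$ interpolates.

Finally, the increment at a fixed $x$ has the form $X-\EE X$ with $|X|\leq6|h(q_i)|$ and $h=(I-\Pi)\phi_x$. By~\eqref{mgf}, $\EE e^{\pm cn\psi(x)}\leq e^{O(kn^2/D_d)}=e^{O(n)}$. A union bound over a net gives $\|\psi\|_\infty=O(1)$.
\end{proof}

\begin{corollary}\label{repair} Let $k=O(n^{d-1})$, let $u\in\cP$ be determined by $g,q_1,\dots,q_k$, and let $t_n\to t>0$. Assume that:
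\begin{enumerate}
\item $u(q_i)-\chi_it_n\sqrt n=b_i'+b_i''$, where $b_i'$ is a function of $g,q_1,\dots,q_i$ and $b''_i$ is a function of $g,q_i,\dots,q_k$, and whp $\max_i(|b_i'|+|b_i''|)\le n^{1/8}$.
\item For some $\epsilon>0$, whp $\sigma\{|u|\geq(t-\epsilon)\sqrt n\}\leq e^{-(R+\epsilon)n}$.
\end{enumerate}
Then whp there is a strict certificate $p$ with $\|p-u\|^2=o(kn)$.
\end{corollary}
\begin{proof} Apply Lemma~\ref{interp} to the $n^{-1/8}b_i'$ and, in the reverse order, to the $n^{-1/8}b_i''$, both truncated to $[-1,1]$. Subtracting the rescaled interpolants from $u$ gives $p$ with $p(q_i)=\chi_it_n\sqrt n$, $\|p-u\|_\infty=o(\sqrt n)$ and $\|p-u\|^2=o(kn)$. The other points of $C$ are independent of $p$. By (2), whp they all satisfy $|p|<t_n\sqrt n$.
\end{proof}

\section{Exact recovery at high temperature}\label{Sec:Success}

For $\ell\geq3$ let $s_\ell:=\frac{zD_\ell}{w_\ell+zD_\ell}$, so that
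\begin{equation}\label{ident}
m\pi_\ell=(1-s_\ell)D_\ell,\qquad zm\pi_\ell=w_\ell s_\ell.
\end{equation}

\begin{definition} Let $K:=\sum_{\ell\ge3}\pi_\ell G_\ell$ and
\[u:=\Gamma+\sqrt{\frac mk}\sum_{i=1}^k\chi_iK(\langle q_i,\cdot\rangle),\qquad\Gamma:=\sum_{\ell\geq3}\sqrt{\frac{\pi_\ell s_\ell}{w_\ell}}\,g_\ell.\]
\end{definition}

The two summands of $u$ have covariances $K_1:=\sum\pi_\ell s_\ell G_\ell$ and $K_2:=\sum\pi_\ell(1-s_\ell)G_\ell$. So $u$ has covariance $K$, which converges to $\xi$. With $\tau:=(zk)^{-1/2}$ we have $zm\leq1$ and
\[p^*:=\sqrt{zm}\,u=\sum_{\ell\geq3}s_\ell(g_\ell+\tau v_\ell).\]
By~\eqref{norms} and~\eqref{ident}, whp $\|u\|_2\sim1$ and
\begin{equation}\label{cost}
\|g-p^*\|^2=O(n^2)+(1+o(1))\sum_{\ell\geq3}\left((1-s_\ell)^2D_\ell+\frac{s_\ell^2w_\ell}z\right)\sim m.
\end{equation}

Fix a small $\eta\in(0,\frac1{10})$ and let $\theta:=n^{-1/2+\eta}$. Let $K^\circ(r)$ be $K(r)1_{|r|\leq\theta}$ minus the negligible constant that gives $K^\circ(\langle x,\cdot\rangle)$ mean zero. Let $u^\circ$ be $u$ with $K^\circ$ in place of $K$. Then
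\begin{equation}\label{small}
|K^\circ|=O(\theta^3)=o(1/n),\qquad\kappa:=\|K(\langle x,\cdot\rangle)\|_2^2=\sum_\ell\frac{\pi_\ell^2}{D_\ell}\leq\min\left\{\frac1m,\frac1{D_3}\right\}.
\end{equation}

The next lemma says that at high temperature the neighborhood of a few peaks does not contribute to the partition function, even when the noise is not Gaussian.

\begin{lemma}\label{hightemp} Let $0<b<\beta_c(\xi)$, $\delta>0$ and $\dim E=o(n)$. Let $H=W_0+\dots+W_k$ be a sum of independent random functions on $S$. Assume that $W_0$ is Gaussian and that, uniformly in $x,y\in S$ and $i\geq1$,
\begin{gather*}
|W_i(x)|=o(1),\qquad|\EE W_i(x)|+\EE W_i(x)^2=O(n/k),\\
\EE H(x)\leq nb^2\xi(|x_E|)+o(n),\qquad{\rm Cov}(H(x),H(y))=nb^2\xi(\langle x,y\rangle)+o(n).
\end{gather*}
Then $\mathcal Z:=\int_{|x_E|\geq\delta}e^Hd\sigma\leq e^{n(b^2/2-c)}$ with probability $1-e^{-cn}$.
\end{lemma}
\begin{proof} First let $H$ be Gaussian. By the two Gaussian facts we may assume that $H=b\sqrt nh+nb^2\xi(|x_E|)$, where $h$ has covariance $\xi$. On a slice with $|e|=r$ use Lemma~\ref{slices} with $\gamma=a=0$ and $Q=r$. This gives
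\[2b^2\xi(r)+\cF=b^2+\left(b^2\xi(r)+r+\log(1-r)\right).\]
Since $b<\beta_c$, the bracket is at most $-6c$ for $r\geq\delta$. The region $r>1-\epsilon$ is harmless for small $\epsilon$, because $H=O(n)$. Hence $\EE\log\mathcal Z\leq n(b^2/2-2c)$, and for $0<\lambda<1$,
\begin{equation}\label{frac}
\EE\mathcal Z^\lambda\leq\exp\left(\lambda n(b^2/2-2c)+O(\lambda^2n)+o(n)\right).
\end{equation}

In general, replace $W_1,\dots,W_k$ one at a time by Gaussian fields with the same mean and covariance. If $\langle\cdot\rangle$ is the average under any probability measure, Taylor's formula and H\"older's inequality give
\[\langle e^W\rangle^\lambda=1+\lambda\langle W\rangle+\tfrac\lambda2\langle W^2\rangle+\tfrac{\lambda(\lambda-1)}2\langle W\rangle^2+O\left(\langle|W|^3e^{3|W|}\rangle\right).\]
Apply this to the Gibbs measure of the other summands on $\{|x_E|\ge\delta\}$. The error term has conditional mean $o(n/k)$, both for $W_i$ and for its replacement, and the remaining terms have equal conditional means. So each replacement multiplies $\EE\mathcal Z^\lambda$ by $1+o(n/k)$, and~\eqref{frac} holds for $H$. Markov's inequality with a small $\lambda$ finishes the proof.
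\end{proof}

Let $I(x):=\{i\leq k:|\langle q_i,x\rangle|>\theta\}$. Since $\theta^{-2}\log k=o(n)$, the restricted isometry property of random vectors~\cite{BDDW} shows that whp any $\lceil2\theta^{-2}\rceil$ of $q_1,\dots,q_k$ have Gram matrix $I+o(1)$ in operator norm. On this event, for every $x$,
\begin{equation}\label{heavy}
|I(x)|\leq2\theta^{-2},\qquad\sum_{i\in I(x)}\langle q_i,x\rangle^2=(1+o(1))|x_E|^2,\quad E:={\rm span}\{q_i:i\in I(x)\}.
\end{equation}

\begin{proof}[Proof of Theorem A(1)] Decreasing $m$ decreases every $m\pi_\ell$, so it preserves the hypothesis $\beta<\beta_c(\xi)$. After decreasing $m$ slightly, it suffices by Lemma~\ref{conic} and~\eqref{cost} to check the conditions of Corollary~\ref{repair} for $u$ and $t_n=\sqrt{m/(kn)}$.

For (1), put $\Gamma(q_i)$ and the peaks of index $j<i$ into $b_i'$, and the peaks of index $j>i$ into $b_i''$. Whp $|\langle q_i,q_j\rangle|\leq\theta$ for all $i\ne j\le k$. So the bound follows from~\eqref{small} and Bernstein's inequality, conditionally on $q_i$.

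For (2), note that $\sum|r_i|^\ell\leq(\sum r_i^2)^{\ell/2}$. With~\eqref{heavy} this gives
\[|u(x)-u^\circ(x)|\leq\beta\sqrt n\,(\xi(|x_E|)+o(1)).\]
Split $\int e^{\pm\beta\sqrt nu}d\sigma$ according to whether $|x_E|<\delta$. Since $\EE e^{\pm\beta\sqrt nu^\circ(x)}=e^{n\beta^2/2+o(n)}$, the part with $|x_E|<\delta$ is whp at most $\exp n(\beta^2/2+\beta^2\xi(\delta)+o(1))$.

For the other part, fix one of the $e^{o(n)}$ possible values $I$ of $I(x)$ and condition on $(q_i)_{i\in I}$. These points contribute $o(n)$ to $\beta\sqrt nu^\circ$, by~\eqref{small}. Lemma~\ref{hightemp} applies to the remaining terms together with $n\beta^2\xi(|x_E|)$, and we take a union bound over $I$.

As $\delta$ is arbitrary, whp $\int e^{\pm\beta\sqrt nu}d\sigma\leq e^{n\beta^2/2+o(n)}$. Therefore
\[\sigma\{|u|\geq(\beta-\epsilon)\sqrt n\}\leq e^{-n(\beta^2/2-\beta\epsilon-o(1))},\]
which is (2) for small $\epsilon$, because $\beta^2>2R$.
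\end{proof}

\section{Gibbs measures and the failure of recovery}\label{Sec:Failure}

To show that recovery fails we must rule out all certificates. We test them against the Gibbs measure of $u$. The key point is that its moments are approximately linear in $u$.

\begin{proposition}\label{gibbs} Let $0<|b|<\beta_c(\xi)$. There is a random positive measure $\nu_b$, whose density we write as $1+b\sqrt nu+Y$, such that:
\begin{enumerate}
\item The density is at most $e^{n(b^2/2+o(1))}$, and $u=(b+o(1))\sqrt n$ wherever it is nonzero.
\item $\EE\|Y_\ell\|_2^2=O(n^{2+\ell/2}\kappa)$ for $0\leq\ell\leq d$.
\end{enumerate}
In particular, whp $\nu_b$ has mass $1+o(1)$.
\end{proposition}
\begin{proof} Let $y_i(x):=b\sqrt{nm/k}\,\chi_iK^\circ(\langle q_i,x\rangle)$. By~\eqref{small}, $|y_i|=o(1)$ and $\EE y_i^2=O(n/k)$. The weight
\[Z(x):=\exp\left(b\sqrt n\,\Gamma(x)-\tfrac12nb^2K_1(1)\right)\prod_{i=1}^k(1+y_i(x))\]
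is positive with mean one. For $r=\langle x,x'\rangle$ we have
\[\Psi(r):=\EE Z(x)Z(x')=e^{nb^2K_1(r)}\left(1+\frac{nb^2}kK_2(r)+\text{negligible}\right)^k.\]
Choose $\delta>0$ so small that $\Psi(r)\leq2e^{nr^2/4}$ for $\theta\le|r|\leq\delta$. Fix $\epsilon>0$, and let $\mathcal A_x$ be the event that
\[Z(x)\leq e^{n(b^2/2+\epsilon)},\qquad|u(x)-b\sqrt n|\leq\epsilon\sqrt n,\qquad\int_{|\langle x,y\rangle|\geq\delta}Z(y)\,d\sigma(y)\leq e^{-cn}.\]

We claim that $\mathcal A_x$ fails with negligible probability under the law tilted by $Z(x)$, and also under the law tilted by $Z(x)Z(x')/\Psi(r)$ when $|r|\leq\theta$. Under either law $\Gamma,q_1,\dots,q_k$ remain independent, $\Gamma$ is shifted, and each $q_i$ has density at most two. Under the first law, expanding the logarithms shows that $H(y):=\log Z(y)+nb^2/2$ has mean $nb^2\xi(\langle x,y\rangle)+o(n)$ and covariance $nb^2\xi+o(n)$. Under the second, the mean has the further term $nb^2\xi(\langle x',y\rangle)$. So Lemma~\ref{hightemp}, applied with $|b|$ and with $E$ spanned by $x$ or by $x,x'$, gives the third condition. Likewise $u^\circ(x)$ has mean $(b+o(1))\sqrt n$, and $I(x)$ is empty except with negligible probability. Bernstein's inequality gives the first two conditions and proves the claim.

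Let $\nu_b$ have density $\tilde Z(x):=Z(x)1_{\mathcal A_x}$. By the claim, up to negligible errors,
\[\EE\tilde Z(x)=1,\qquad\EE\tilde Z(x)u(x')=b\sqrt nK(r),\qquad\EE\tilde Z(x)\tilde Z(x')=\Psi(r)\ \text{ if }|r|\leq\theta.\]
So for $|r|\leq\theta$, again up to a negligible error,
\[\EE Y(x)Y(x')=\Psi(r)-1-nb^2K(r)=O\left(n^2K_1(r)^2+n^2K_2(r)^2\right).\]
The integral of $|\EE Y(x)Y(x')|$ over $|r|>\theta$ is negligible. For $|r|<\delta$ this follows from the choice of $\delta$, and for $|r|\geq\delta$ from the third condition in $\mathcal A_x$. The functions $K_1$ and $K_2$ have squared $L^2$ norm at most $\kappa$. Cauchy-Schwarz and hypercontractivity now give
\[\EE\|Y_\ell\|_2^2=D_\ell\iint G_\ell(r)\,\EE Y(x)Y(x')\,d\sigma d\sigma=O\left(D_\ell^{1/2}n^2\kappa\right).\]
The implied constant does not depend on $\epsilon$, so we may let $\epsilon\to0$ slowly.
\end{proof}

Next we pass from the code to the sphere. For $p\in\cN$ define
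\[f:=p-p_0,\qquad T:=\frac1k\sum_{i\le k}\chi_if(q_i),\qquad t_\pm:=\max_C(\pm f),\qquad\lambda_\pm:=\frac{\#\{i\le k:\chi_i=\pm1\}}k.\]
From $t_\pm\leq\max_C|p|\mp p_0$ we get $\lambda_+t_++\lambda_-t_-\leq T$.

\begin{lemma}\label{net} Whp the following holds for all $p\in\cN$. We have $t_\pm\geq0$ and $\|f\|_2=O(t_\pm)$, so $\|f\|_2=O(T)$. Moreover $\pm\int f\,d\nu\leq(1+o(1))t_\pm$ for every positive measure $\nu$ of mass $1+o(1)$ and density at most $e^{(R-c)n}$.
\end{lemma}
\begin{proof} The superlevel sets of polynomials in $\cP$ have VC dimension at most $D$. By the $\epsilon$-net theorem~\cite{HW}, whp $C$ meets all those of measure at least $e^{-(R-c/2)n}$. So $\sigma\{\pm f>t_\pm\}\leq e^{-(R-c/2)n}$. As $f$ has mean zero, it follows that $\|f\|_1\leq2\max(t_\pm,0)+2e^{-Rn/2}\|f\|_\infty$. All the claims now follow from $\|f\|_\infty\leq\sqrt D\|f\|_2$ and $\|f\|_2=O(\|f\|_1)$.
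\end{proof}

Assume now that $\beta^2<2R$. Fix $\lambda>1$ so close to one that $b:=\lambda\beta$ satisfies $b<\beta_c(\xi)$ and $b^2<2R$. Then the signed measure $\nu:=\lambda_+\nu_b-\lambda_-\nu_{-b}$ satisfies
\begin{equation}\label{test}
\int f\,d\nu\leq(1+o(1))T\qquad\text{for all }p\in\cN.
\end{equation}

\begin{lemma}\label{linear} Whp every $p\in\cN$ with $\|g-p\|^2\leq2m$ satisfies
\[b\sqrt n\int fu\,d\sigma\leq\frac1k\sum_{\ell\geq3}\langle p,v_\ell\rangle+o(\sqrt n).\]
\end{lemma}
\begin{proof} We have $T=\frac1k\sum_{\ell\geq1}\langle p,v_\ell\rangle$, which is $O(\sqrt n)$ by~\eqref{norms}. Write $f=f_1+f_2+p^*+h$. By~\eqref{cost}, $\|h_\ell\|_2^2=O(m/D_\ell)$. By Proposition~\ref{gibbs}(2) and~\eqref{small}, $\int h_\ell Y_\ell\,d\sigma=O_\PP(n^{1-\ell/4})$, which is $o(\sqrt n)$ for $\ell\geq3$. By Proposition~\ref{gibbs}(1), $\int u\,d\nu\sim b\sqrt n\|u\|_2^2$. Therefore
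\begin{equation}\label{high}
\int(p^*+h)\,d\nu=b\sqrt n\int fu\,d\sigma+o(\sqrt n).
\end{equation}
In view of~\eqref{test}, it remains to show that $\int f_\ell\,d\nu$ and $\frac1k\langle p,v_\ell\rangle$ are $o(\sqrt n)$ for $\ell=1,2$. Since $\|f\|_2=O(\sqrt n)$, their squares are $n\,O_\PP(n^{2+\ell/2}\kappa)$ and $n\,O(D_\ell/k)$. This settles $\ell=1$, and also $\ell=2$ when $k\gg n^2$.

Suppose then that $k=O(n^2)$. In this range~\eqref{mgf} and a net give $\|u_\ell\|_\infty=O(\sqrt n)$ whp. Write $f_2(x)=x^tAx$. We claim that
\begin{equation}\label{nuclear}
\tr(AB)=O(n^{3/2}\|B\|_{\rm op})\quad\text{for all traceless symmetric matrices }B.
\end{equation}
We may assume that $t_+\leq T$, replacing $f$ by $-f$ otherwise, and that $\|B\|_{\rm op}=1/n$. In a basis where $B$ is diagonal, let $x\in S$ have independent symmetric coordinates $\pm\sqrt{1/n+B_{ii}}$. Then $\EE f_2(x)=\tr(AB)$, and odd harmonics have mean zero. For an independent copy $x'$, Khintchine's inequality gives $\EE G_\ell(\langle x,x'\rangle)=O(n^{-\ell/2})$. Hence $\EE h_\ell(x)=O(\sqrt m/n)=O(\sqrt n)$ for $\ell\geq4$.

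Now move $x$ to a uniform point of the cap $\{y:\langle x,y\rangle\geq r_0\}$, with $r_0>0$ small. This multiplies the mean of each harmonic by a number in $[-1,1]$, which is at least $r_0^2/2$ in degree two. The new law has density at most $e^{Rn/2}$. Lemma~\ref{net} gives $\tr(AB)\leq O(\sqrt n)$, and~\eqref{nuclear} follows.

The matrix $\frac1k\sum\chi_i(q_iq_i^t-I/n)$ has operator norm $O((kn)^{-1/2})=o(1/n)$ whp, so~\eqref{nuclear} disposes of $\frac1k\langle p,v_2\rangle$. For $B:=\int(xx^t-I/n)\,d\nu_b$ we only know that $\|B\|_F^2\leq\|Y_2\|_2^2/D_2=O_\PP(n^{-2})$, so we modify $\nu_b$. Let $E$ be spanned by eigenvectors for the $J:=\lceil\log n\rceil$ eigenvalues of $B$ of largest modulus, and average $\nu_b$ over the orthogonal group of $E$. The new matrix has operator norm at most $\|B\|_F/\sqrt J=o(1/n)$, as needed. Treat $\nu_{-b}$ in the same way.

Averaging preserves~\eqref{test} and does not increase $\|Y_\ell\|_2$. To see that it preserves~\eqref{high}, let $\bar u$ be the average of $u$. We have $|u-\bar u|=O(\sqrt n|x_E|)$ and $\int|x_E|^2d\nu_b=O_\PP(J/n)$, so $\int u\,d\nu_b$ changes by $o(\sqrt n)$. It remains to check that $\|u_\ell-\bar u_\ell\|_2\|h_\ell\|_2=o(1)$. For $\ell\geq4$ the second factor is $o(1)$. For $\ell=3$ it is $O(1)$. Each matrix slice of the symmetric tensor of $u_3$ has operator norm $O(\sqrt n)$, so the entries with an index in $E$ have sum of squares $O(Jn^2)$. The rest of the tensor is invariant, and hence $\|u_3-\bar u_3\|_2^2=O(Jn^2/D_3)=o(1)$.
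\end{proof}

\begin{proof}[Proof of Theorem A(2)] Since $\limsup m/D<1$, we have $zm\geq w_ds_d\geq w_d(1-m/D_d)\geq c$. So $\tau k\sqrt n=O(m)$. By~\eqref{ident},
\[\tau k\sqrt{\frac mk}\int fu\,d\sigma=\sum_{\ell\geq3}(1-s_\ell)\langle p,g_\ell+\tau v_\ell\rangle.\]
After multiplication by $\tau k$, Lemma~\ref{linear} therefore says that $\langle p,\omega\rangle\leq o(m)$, where
\[\omega:=\sum_{\ell\geq3}\big(\lambda(1-s_\ell)(g_\ell+\tau v_\ell)-\tau v_\ell\big).\]
Using~\eqref{norms} and $w_\ell/z=D_\ell(1-s_\ell)/s_\ell$ we find that $\langle g,\omega\rangle\sim\lambda m$ and
\[\|\omega\|^2\sim m+(\lambda-1)^2\sum_{\ell\geq3}\frac{(1-s_\ell)w_\ell}z\leq\left(1+\frac{(\lambda-1)^2}c\right)m.\]
Thus every $p\in\cN$ with $\|g-p\|^2\le 2m$ satisfies
\[\|g-p\|^2\geq\frac{\langle g-p,\omega\rangle^2}{\|\omega\|^2}\geq\frac{\lambda^2-o(1)}{1+(\lambda-1)^2/c}\,m.\]
For $\lambda$ close enough to one the factor in front of $m$ has a limit greater than one, and Lemma~\ref{conic} applies.
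\end{proof}

\begin{proof}[Proof of Theorem B] If $\beta^2>2R$, choose $m$ with $2R<\lim m/(kn)<\beta^2$. Then $\xi(r)=r^d$, and recovery from $\Phi$ succeeds by Theorem A. The rows of $\Phi$ are linear combinations of those of $M$, so recovery from $M$ succeeds too.

If $\beta^2<2R$, take $z=0$ and $m=D_3+\dots+D_d$. Then $\Gamma=0$, and Proposition~\ref{gibbs} and~\eqref{test} hold with the same proofs. Since $d\geq5$, we have $\EE\|Y_\ell\|_2^2=O(n^{2-d/2})=o(1)$ for every $\ell$. Using $\|f\|_2=O(T)$ and $k\gg n^2$, we get for every $p\in\cN$
\[\int f\,d\nu=b\sqrt n\int fu\,d\sigma+o(T)=\frac{b\sqrt n}{\sqrt{mk}}\sum_{\ell\geq3}\langle p,v_\ell\rangle+o(T)=(\lambda+o(1))T.\]
By~\eqref{test}, $T=0$. So all certificates are constant and none is strict.
\end{proof}

\section{Exact recovery beyond the glass transition}\label{Sec:Beyond}

Assume that $\log k/\log n$ has a limit in $(j-2,j-1)$, with $3\leq j\leq d$. Put $W:=\sum_{\ell\geq j}w_\ell$ and redefine
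\[K:=W^{-1}\sum_{\ell\geq j}w_\ell G_\ell,\qquad\Gamma:=W^{-1/2}\sum_{\ell\geq j}g_\ell.\]
Then $K\to\xi$, and $\Gamma$ is a standard Gaussian vector in the Hilbert space with reproducing kernel $K$, whose norm is $\|f\|_K=\sqrt W\|f\|$. Write $K_x:=K(\langle x,\cdot\rangle)$.

Fix $t>0$ and $s\in[0,1]$. For a finite sequence $(r_i)$ with $\rho:=\sum r_i^2<1$ define
\[A:=\sum|\xi(r_i)|,\qquad\gamma:=\frac{2s-s^2}\Delta\sum\xi'(r_i)^2,\qquad\cV:=\cF-2bt(1-A).\]
Note that $A\leq\xi(\sqrt\rho)$. Also $\gamma\leq\xi'(\rho)$, because $\xi'(r)^2\leq\Delta\xi'(r^2)$.

\begin{proposition}\label{criterion} Suppose that for every sequence with $\log(1-\rho)\geq-2R-c$ there are $b\geq0$, $a\in[0,1]$ and $Q\in[\rho,1)$ with $\cV\leq-2R-c$, where $b$ and $1/(1-Q)$ are bounded independently of the sequence. Then whp recovery succeeds if $\beta^2>t^2+s^2$.
\end{proposition}
\begin{proof} Let $\nabla$ be the spherical gradient and put
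\[\Pi_if(x):=\frac{K'(\langle q_i,x\rangle)}{K'(1)}\langle\nabla f(q_i),x\rangle,\qquad u:=\Gamma-s\sum_{i\leq k}\Pi_i\Gamma+t\sqrt n\sum_{i\leq k}\chi_iK_{q_i}.\]
Each $\Pi_i$ is an orthogonal projection of rank $n-1$. By Schur's lemma $\|\EE\Pi_i\|_{\rm op}\leq n/D_j=o(1/k)$. Hence whp $\sum_{i\neq i'}\tr\Pi_i\Pi_{i'}=o(kn)$ and, by the matrix Chernoff bound~\cite{Tropp}, $\|\sum\Pi_i\|_{\rm op}\leq\log^2n$. Gaussian concentration and~\eqref{norms} then give
\[\|g-\sqrt Wu\|^2=O(n^{j-1})+\|\Gamma-u\|_K^2\sim(s^2+t^2)kn.\]
By Lemma~\ref{conic} it suffices to check the conditions of Corollary~\ref{repair}. Condition (1) holds as before. Indeed $\Pi_i\Gamma(q_i)=0$ and, given $C$, the new terms in $b_i'$ and $b_i''$ are Gaussian with standard deviation at most $\log^2n$.

For (2), fix $x$, put $r_i:=\langle q_i,x\rangle$, and call $i$ {\it light} if $|r_i|\leq\log^{-2}n$. We show that the light indices contribute $o(\sqrt n)$ to $u(x)$. The sum of $|K(r_i)|$ over the light $i\in I(x)$ is $o(1)$ by~\eqref{heavy}. The sum of $\chi_iK(r_i)$ over $i\notin I(x)$ has negligible mean, terms $o(1/n)$ and variance $o(1/n)$. Given $C$, the sum of $\Pi_i\Gamma(x)$ over the light $i$ is Gaussian with variance at most
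\[\log^2n\sum_{i\text{ light}}\frac{K'(r_i)^2}{K'(1)}=\log^2n\cdot O\left(k\theta^{2j-2}+\log^{-4}n\right)=o(1),\]
provided $\eta$ is small. So, on the events above, the light contribution exceeds $\epsilon\sqrt n$ with probability smaller than any fixed exponential in $n$. By Fubini's theorem we may ignore it in (2).

Now condition on $C$ and fix the set $I$ of indices that are not light. It has at most $2\log^4n$ elements, so there are $e^{o(n)}$ choices. Whp $\|\Pi_i\Pi_{i'}\|_{\rm op}=O(\theta)$ for all $i\neq i'$, because $K'$ and $K''$ are $O(\theta)$ on $[-\theta,\theta]$. Hence $h:=\Gamma-s\sum_{i\in I}\Pi_i\Gamma$ has covariance
\[K(\langle x,y\rangle)-(2s-s^2)\sum_{i\in I}\langle K_x,\Pi_iK_y\rangle_K+o(1).\]
On a slice of $E={\rm span}\{q_i:i\in I\}$ this equals $\xi(\langle x,y\rangle)-\gamma\langle x,y\rangle+{\rm const}+o(1)$. Here $\gamma$ belongs to the sequence $(r_i)_{i\in I}$, rescaled by $1+o(1)$ so that $\rho=|x_E|^2$.

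If $|u(x)|\geq(t-\epsilon)\sqrt n$ then $|h(x)|\geq(t(1-A)-3\epsilon)\sqrt n$. The slices with $\log(1-\rho)<-2R-c$ have total measure at most $e^{-n(R+c/2-o(1))}$. On each of the others apply Markov's inequality and Lemma~\ref{slices} to $\pm h$. Integrating over the slices gives (2) for small $\epsilon$.
\end{proof}

\subsection{Estimates for large degree.}
In the rest of the article $o(1)$ and $\sim$ refer to $d\to\infty$, uniformly in $j$, and constants are absolute. We have $\xi(r)=\EE r^B$, where $B$ is a ${\rm Bin}(d,\frac12)$ variable conditioned on $B\geq j$. So $d/2\leq\Delta\leq d$, $\xi''(1)\leq2\Delta^2$, $\xi(r)\leq e^{-d(1-r)/2}$ on $[0,1]$, and $\xi(r)/r^2$ is increasing there. Put
\[L:=2R_c,\qquad\varepsilon:=\frac1{\Delta L},\qquad F(r):=L\xi(r)+r+\log(1-r)\leq0.\]

\begin{lemma}\label{critical} We have $L\sim\log d$ and $L=\log(1/\varepsilon)+o(1)$. There is $Q_c$ with $F(Q_c)=0$, $1-Q_c\sim\varepsilon$ and $L(1-\xi(Q_c))\sim1$.
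\end{lemma}
\begin{proof} The ratio defining $L$ tends to infinity at $0$ and $1$, so it has a minimizer $Q_c$. Taking $r=1-1/(d\log d)$ gives $L\leq(1+o(1))\log d$. With $y=d(1-r)$, the ratio is at least $e^{y/2}(\log(d/y)-1)$ for $y\leq\sqrt d$, and at least $e^{\sqrt d/2}/4$ otherwise. Thus $d(1-Q_c)\to0$ and $L\sim\log d$. The equation $F'(Q_c)=0$ now gives $1-Q_c\sim\varepsilon$, hence $L(1-\xi(Q_c))\sim1$. The equation $F(Q_c)=0$ then gives $L+\log\varepsilon=o(1)$.
\end{proof}

Write $r:=\sqrt\rho$. Call a sequence {\it far} if $1-r\geq L^{2/3}\varepsilon$, and {\it near} otherwise. Let $\cV_0$ be the value of $\cV$ at the empty sequence.

\begin{lemma}\label{far} Suppose that $L\leq t^2\leq L+2$, $ab\leq t$ and $0<1-Q\leq2a\varepsilon$. Then $\cV\leq\cV_0$ for every far sequence.
\end{lemma}
\begin{proof} Using $A\leq\xi(r)$, $\xi(\rho)\geq\xi(r)^2$ and $\gamma\geq0$ we get
\[a(\cV-\cV_0)\leq t^2-t^2(1-\xi(r))^2-\log\frac{1+2\varepsilon}{1+2\varepsilon-\rho}.\]
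Let $y:=\Delta(1-r)\geq L^{-1/3}$. If $y\leq\sqrt\Delta$, the logarithm is at least $\log(\Delta/3y)=L-\log(3yL)+o(1)$. So it is enough that $L(1-e^{-y/2})^2\geq\log(3yL)+3$. This holds for $y\leq10$ because the left side is at least $cL^{1/3}$, and for $10\leq y\leq\sqrt\Delta$ because it is at least $0.98L$. If $y\geq\sqrt\Delta$, then $2t^2\xi(r)\leq4t^2e^{-\sqrt\Delta/2}\rho\leq\rho/2$, which is at most the logarithm.
\end{proof}

\begin{lemma}\label{near} Every sequence satisfies $\gamma\geq(2s-s^2)\Delta\,(1-12(1-A))$. Near sequences satisfy $1-A\geq1-\xi(r)\sim\Delta(1-r)$.
\end{lemma}
\begin{proof} We may assume that all $r_i\neq0$ and that $r_1$ maximizes $|\xi(r_i)|/r_i^2$. Let $\varsigma$ be the sign of $\xi(r_1)$. Since $B\geq3$,
\[1-A\geq\EE(1-\varsigma r_1^{B-2})\geq\tfrac13\EE(1-\varsigma r_1^B).\]
Therefore $\Delta-|\xi'(r_1)|\leq\EE B(1-\varsigma r_1^B)\leq6\Delta(1-A)$, which gives the first claim. The second follows from $\xi''(1)\leq2\Delta^2$.
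\end{proof}

\begin{proof}[Proof of Theorem C] Failure for $\beta^2<2R_c$ is Theorem A(2), and the asymptotic value of $R_c$ comes from Lemma~\ref{critical}. We apply Proposition~\ref{criterion} with two choices of parameters.

\smallskip
{\it All rates.} Let $\epsilon>0$ be small and put
\[\zeta:=e^{L-2R-6\epsilon}<1,\qquad t^2:=L+1-\zeta+\epsilon,\qquad s:=1-\sqrt\zeta,\qquad Q:=1-\zeta\varepsilon.\]
Then $\log(1-Q)\leq-2R-5\epsilon$. So it suffices to show that $\cV\leq\log(1-Q)+3\epsilon$ when $\rho\leq Q$. The following estimates are uniform in $\zeta$.

For far sequences take $a=\zeta$ and $b=t/\zeta$. Since $1-\xi(Q)\leq\zeta/L$,
\[\zeta\left(\cV_0-\log(1-Q)\right)\leq-t^2+(1-\zeta)\frac{t^2}L+\log\left(1+\frac1\varepsilon\right)=-\epsilon+o(1)<0,\]
and Lemma~\ref{far} applies.

For near sequences take $a=0$ and $b=(1+\epsilon)t/\zeta$, and put $y:=L(1-A)$. By Lemma~\ref{near}, $1-\gamma/\Delta\leq\zeta+12y/L$ and $1-\rho\leq(2+o(1))y\varepsilon$. Hence
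\begin{align*}
\cV-\log(1-Q)&\leq-2bt(1-A)+\frac{b^2\zeta}L\left(1-\frac\gamma\Delta\right)+\frac{1-\rho}{\zeta\varepsilon}-1\\
&\leq\frac y\zeta(-2\epsilon+o(1))+(1+\epsilon)^2-1+o(1)\leq3\epsilon.
\end{align*}
So recovery succeeds when $\beta^2$ exceeds
\[t^2+s^2=L+2(1-\sqrt\zeta)+\epsilon\leq2R_c+2(1-e^{R_c-R})+7\epsilon.\]
After renaming $\epsilon$, this is the second bound on $\Theta$. Given $\delta_0>0$, it is less than $2R$ for all $2R\geq L+\delta_0$, provided $\epsilon$ is small enough.

\smallskip
{\it Rates close to $R_c$.} It remains to treat $L<2R<L+\delta_0$, where $\delta_0$ is a small absolute constant. Write $2R=L+\delta+0.38\delta^2$ with $0<\delta<\delta_0$, and put $t^2:=L+\delta$ and $s:=0.6\delta$. Then $t^2+s^2<2R$, so it suffices to show that $\cV\leq-t^2-0.4\delta^2$.

For far sequences take $Q=Q_c$, $a=1-\delta$ and $b=t/(1-\delta\xi_c)$, where $\xi_c:=\xi(Q_c)$. Then
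\[\cV_0=-\frac{t^2}{1-\delta\xi_c}+\frac{\log(1-\delta Q_c)-\delta\log(1-Q_c)}{1-\delta}.\]
Substituting $-\log(1-Q_c)=L\xi_c+Q_c$ and using Lemma~\ref{critical}, we get
\[\cV_0+t^2\leq\delta^2\left(-\xi_c+\frac{L(1-\xi_c)}{(1-\delta)^2}-\frac{Q_c^2}2\right)\leq-0.4\delta^2,\]
and Lemma~\ref{far} applies.

For near sequences take $Q=r$, $a=0$ and $b=t$. Since $t^2\geq L$,
\[\cV+L\leq F(r)-2L(\xi(r)-A)-L\gamma(1-r),\]
and each of the three terms on the right is nonpositive. Write $1-r=y\varepsilon$, so that $F(r)=1-(1+o(1))y+\log y+o(1)$. There is therefore an absolute constant $c_0>0$ such that the first two terms add up to at most $-c_0$, unless $|y-1|\leq0.01$ and $L(1-A)\leq2$. In that case the third term is at most $-1.9s$, by Lemma~\ref{near}. Thus
\[\cV\leq-L-\min\{c_0,1.14\delta\}\leq-t^2-0.4\delta^2,\]
proving the Theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, {\it Living on the edge: phase transitions in convex programs with random data}, Inf. Inference 3 (2014).
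\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, {\it A simple proof of the restricted isometry property for random matrices}, Constr. Approx. 28 (2008).
\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari, {\it Universality in polytope phase transitions and message passing algorithms}, Ann. Appl. Probab. 25 (2015).
\bibitem{Bec} W. Beckner, {\it Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$}, Proc. Natl. Acad. Sci. USA 89 (1992).
\bibitem{CH} P. Carmona and Y. Hu, {\it Universality in Sherrington-Kirkpatrick's spin glass model}, Ann. Inst. H. Poincar\'e Probab. Statist. 42 (2006).
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wei, {\it The Lasso with general Gaussian designs with applications to hypothesis testing}, Ann. Statist. 51 (2023).
\bibitem{Chen} W.-K. Chen, {\it The Aizenman-Sims-Starr scheme and Parisi formula for mixed $p$-spin spherical models}, Electron. J. Probab. 18 (2013).
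\bibitem{DT} D. Donoho and J. Tanner, {\it Counting faces of randomly projected polytopes when the projection radically lowers dimension}, J. Amer. Math. Soc. 22 (2009).
\bibitem{GHJV} H. Garc\'ia, C. Hern\'andez, M. Junca and M. Velasco, {\it Compressive sensing and truncated moment problems on spheres}, arXiv:1710.09496.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, {\it Linearized two-layers neural networks in high dimension}, Ann. Statist. 49 (2021).
\bibitem{HW} D. Haussler and E. Welzl, {\it $\epsilon$-nets and simplex range queries}, Discrete Comput. Geom. 2 (1987).
\bibitem{HS} B. Huang and M. Sellke, {\it A constructive proof of the spherical Parisi formula}, arXiv:2311.15495.
\bibitem{JLM} A. Jagannath, P. Lopatto and L. Miolane, {\it Statistical thresholds for tensor PCA}, Ann. Appl. Probab. 30 (2020).
\bibitem{KP} B. Kivva and A. Potechin, {\it Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS}, arXiv:2011.09416.
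\bibitem{OT} S. Oymak and J. Tropp, {\it Universality laws for randomized dimension reduction, with applications}, Inf. Inference 7 (2018).
\bibitem{PKP} C. Poon, N. Keriven and G. Peyr\'e, {\it The geometry of off-the-grid compressed sensing}, Found. Comput. Math. 23 (2023).
\bibitem{Tal} M. Talagrand, {\it Free energy of the spherical mean field model}, Probab. Theory Related Fields 134 (2006).
\bibitem{Tropp} J. Tropp, {\it User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).
\end{thebibliography}

\end{document}
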